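\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gmin}{\gamma^\star_{\min}}
\allowdisplaybreaks

\title{Sharp Path Consistency of Split LBI,\\ with and without the Irrepresentable Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split LBI computes a regularization path for a linear model whose parameter is sparse after a linear transform. Huang, Sun, Xiong and Yao proved its sign consistency under an Irrepresentable Condition, for signals exceeding the noise level by a factor that grows with $\log s$, with the operator norm of the design, and with the splitting parameter $\nu$. Under the same assumptions on the design we replace $\log s$ by $1+\log s/\log(2+1/\delta)$, where $s$ is the sparsity and $1+\delta$ is a restricted condition number. We prove that this factor is optimal for every $s$ and $\delta$, however $\nu$ is chosen. The operator norm is removed from the bound, and for designs of full column rank a large $\nu$ is shown to cost nothing. We then show that the remaining factor and the Irrepresentable Condition both disappear if the dual variable is hard-thresholded periodically. Under a restricted eigenvalue condition alone, and for an arbitrary transform, the resulting path is sign consistent after $O(\log s)$ periods for signals of the order of the noise level, and it converges geometrically to the oracle estimator.
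\end{abstract}

\section{Introduction}

Let $X\in\R^{n\times p}$ be a design matrix and $D\in\R^{m\times p}$ a known transform. We observe
\begin{equation}\label{eq:model}
y=X\beta^\star+\epsilon,\qquad \gamma^\star=D\beta^\star,\qquad S=\supp(\gamma^\star),\qquad 1\le s=|S|<m,
\end{equation}
where the $\epsilon_i$ are independent and $\mathbb E\exp(t\epsilon_i)\le\exp(\sigma^2t^2/2)$. The aim is to find the sign pattern of $\gamma^\star$ and to estimate $(\beta^\star,\gamma^\star)$. Signal strength and noise level are measured by
\[
\gmin:=\min_{j\in S}|\gamma_j^\star|,\qquad \sigma_n:=2\sigma\sqrt{(\log m)/n}.
\]
Already for $D=I$, normalized columns and $s\le m/2$, every method needs $\gmin\gtrsim\sigma_n$ \citep{W09}.

The generalized Lasso \citep{TT11} penalizes $\|D\beta\|_1$, and its sign consistency is governed by the criterion of \citet{VPDF13}. \citet{HSXY17}, cited as HSXY below, introduced an iterative alternative. For $\nu>0$ put
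\[
\ell(\beta,\gamma):=\frac1{2n}\|y-X\beta\|^2+\frac1{2\nu}\|\gamma-D\beta\|^2 .
\]
Their \emph{Split Linearized Bregman Iteration} (Split LBI) starts from $\beta_0=0$, $z_0=\gamma_0=0$ and reads
\begin{subequations}\label{eq:slbi}
\begin{align}
\beta_{k+1}&=\beta_k-\kappa\alpha\nabla_\beta\ell(\beta_k,\gamma_k),\\
z_{k+1}&=z_k-\alpha\nabla_\gamma\ell(\beta_k,\gamma_k),\\
\gamma_{k+1}&=\kappa\,\sign(z_{k+1})\,(|z_{k+1}|-1)_+ ,\label{eq:slbi-c}
\end{align}
\end{subequations}
with parameters $\kappa,\alpha>0$. The time $t_k:=k\alpha$ acts as the regularization parameter.

The main result of HSXY (their Theorem 6, and Theorem 4 in continuous time) assumes Restricted Strong Convexity and an Irrepresentable Condition with margin $\eta$. It gives absence of false positives up to a stopping time, $\ell_2$ error bounds, and sign consistency when, apart from a term in $\log\Lambda_D$,
\begin{equation}\label{eq:old}
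\gmin\gtrsim(1+\log s)\,\frac{\Lambda_X\Lambda_D}{\eta\,\lambda_H\,\lambda_D^2}\,\sigma_n,\qquad \lambda_H=\frac{C}{1+\nu}.
\end{equation}
Here $\Lambda_X=\|X\|/\sqrt n$, $\Lambda_D=\|D\|$, $\lambda_D$ bounds the nonzero singular values of $D$ and $D_{S^c}$ from below, and $\lambda_H$ is a restricted strong convexity constant of $\ell$. This leaves two questions. Which factors in \eqref{eq:old} are needed? And is the Irrepresentable Condition needed? For the $\ell_2$ bound, the second question is posed as an open problem in Section 5 of HSXY.

\subsection{The Sharp Signal Strength for Split LBI}

Let $1+\delta$ be the condition number of the Hessian of $\min_\beta\ell(\beta,\gamma)$ in the variables $\gamma_S$. Define
\begin{equation}\label{eq:L}
L(s,\delta):=1+\frac{\log s}{\log(2+1/\delta)},\qquad L(s,0):=1 .
\end{equation}
For the unmodified iteration \eqref{eq:slbi} we prove the following.
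\begin{enumerate}
\item The factor $1+\log s$ can be replaced by $L(s,\delta)$ (Theorem~\ref{thm:irr}). The new factor is bounded as soon as $\delta\le s^{-c}$ for a fixed $c>0$.
\item The factor $L(s,\delta)$ cannot be improved. For every $s$ and $\delta$ there are designs on which a signal smaller by a constant factor is missed at all times and for all $\nu$ (Theorem~\ref{thm:lower}).
\item The norm $\Lambda_X$, which is at least $\sqrt{p/n}$ for normalized columns, can be replaced by a column norm. If $\ker X\subseteq\ker D$, then for all large $\nu$ the required signal strength is free of both $s$ and $\nu$ (Corollary~\ref{cor:nu}).
\end{enumerate}

\subsection{New Algorithm: Split LBI with Dual Rounding}

By the lower bound, further progress needs a change in the algorithm. One extra line is enough.

\begin{defn}[Dual rounding]\label{def:round}
Fix a period $\bar k$ and a threshold $\theta>0$. Run \eqref{eq:slbi}, and after every $\bar k$ steps set
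\begin{equation}\label{eq:round}
z_j\leftarrow0,\quad\gamma_j\leftarrow0\qquad\text{for all $j$ with }|\gamma_j|\le\theta .
\end{equation}
The iterate just after the $r$-th rounding is denoted by $(\beta^{(r)},\gamma^{(r)})$.
\end{defn}

Theorem~\ref{thm:re} assumes a restricted eigenvalue condition and no Irrepresentable Condition. The first period is ordinary Split LBI and attains the $\ell_2$ rate $\sigma_n\sqrt s$, which answers the open problem. If $\gmin\gtrsim\sigma_n$, with no factor in $s$, each period divides our bound on the number of sign errors by four. The oracle estimator, which the original path only passes near, then becomes the limit of the path.

\subsection{Earlier Work}

The statistical analysis of Bregman paths goes back to \citet{ORXYY16}, who treat $D=I$ without splitting. Their bounds use column norms, and they need the Irrepresentable Condition and a factor $2+\log s$. The oracle iteration and the Bregman potential used below come from that paper and from HSXY. \citet{HY18} extend the approach to other losses, again under an Irrepresentable Condition. For the penalized counterpart of Split LBI, \citet{CSY21} obtain a signal condition proportional to $\nu$. \citet{DBF26} study the inverse scale space path started at the sign vector of a pretrained predictor. Their design is isotropic Gaussian and independent of that predictor, and inherited false positives may remain. Our restarts are also at sign vectors, but these depend on the data, and the design is deterministic.

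For $D=I$, sign recovery at $\gmin\asymp\sigma_n$ without the Irrepresentable Condition is known for other methods, including multi-stage convex relaxation \citep{Z10,Z13} and hard thresholding pursuit \citep{ZLLWY25}; see also \citet{LW17} for nonconvex penalties. Counting the wrongly classified coordinates from stage to stage, relative to the oracle estimator, is an idea of \citet{Z13}. Restarted mirror descent has been used for sparse estimation, for example by \citet{JKT20}. The new point in Theorem~\ref{thm:re} is that the Split LBI path has these guarantees, for any $D$ and without solving a penalized problem. Its proof adapts the source condition argument of \citet{BRH07}.

\subsection{Paper Organization}

Section~\ref{sec:assump} states the assumptions and compares our constants with those of HSXY. Section~\ref{sec:basic} records elementary properties of the paths. The main theorems are in Section~\ref{sec:main}, and Section~\ref{sec:ideas} outlines their proofs. Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

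\subsection{Notation}

The Euclidean and spectral norms are written $\|\cdot\|$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. We put $X^*=X^T/n$ and $\|v\|_Q^2=v^TQv$. The rows of $D$ indexed by $S$ form $D_S$, and $\oplus$ is the block diagonal sum. Pairs are written $x=(\beta,\gamma)$, and $Y:=\|y\|/\sqrt n$.

\section{Assumptions and Comparisons}\label{sec:assump}

\subsection{Basic Assumptions}

As in HSXY, we may assume that $\beta^\star$ lies in $\cL:=\mathrm{Im}(X^T)+\mathrm{Im}(D^T)$. All iterates lie in $\cX:=\cL\times\R^m$. The \emph{oracle subspace} is $\cX_S:=\{x\in\cX:\gamma_{S^c}=0\}$, and the constant in \eqref{eq:old} satisfies $\|x\|_H^2\ge\lambda_H\|x\|^2$ on $\cX_S$, where $H:=\nabla^2\ell$. Define
\[
A:=\nu X^*X+D^TD,\qquad \Sigma:=(I-DA^\dagger D^T)/\nu .
\]
Completing the square gives
\begin{equation}\label{eq:square}
\|x\|_H^2=\tfrac1n\|X\beta\|^2+\tfrac1\nu\|\gamma-D\beta\|^2=\|\gamma\|_\Sigma^2+\tfrac1\nu\|\beta-A^\dagger D^T\gamma\|_A^2 .
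\end{equation}
Note that $0\preceq\Sigma\preceq I/\nu$ and $\|H\|\ge1/\nu$.

\begin{assumption}[Restricted Strong Convexity]\label{a:rsc}
$\lambda:=\lambda_{\min}(\Sigma_{S,S})>0$.
\end{assumption}

\begin{assumption}[Irrepresentable Condition]\label{a:irr}
The matrix $B:=\Sigma_{S^c,S}\Sigma_{S,S}^{-1}$ satisfies $\|B\|_\infty\le1-\eta$ for some $\eta\in(0,1]$.
\end{assumption}

These are the two assumptions of HSXY, in the equivalent form given in their Section 2.2. For dual rounding we use instead a restricted eigenvalue condition \citep{BRT09}, in an $\ell_2$ version like that of \citet{BLT18}.

\begin{assumption}[Restricted Eigenvalue]\label{a:re}
There is $\phi>0$ such that $\|u\|_\Sigma\ge\phi\|u\|$ for all $u\in\R^m$ with $\|u_{S^c}\|_1\le8\sqrt s\,\|u\|$.
\end{assumption}

Assumption~\ref{a:re} implies Assumption~\ref{a:rsc} with $\lambda\ge\phi^2$. Under Assumption~\ref{a:rsc} put
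\[
\delta:=\frac{\lambda_{\max}(\Sigma_{S,S})}{\lambda}-1,\qquad \chi:=1+\|DA^\dagger\|+\sqrt{\nu\lambda\|A^\dagger\|}.
\]
If $D=I$, then $\chi\le3$. By \eqref{eq:square},
\begin{equation}\label{eq:chi}
\|x\|\le\chi\max\big(\|\gamma\|,\ \|x\|_H/\sqrt\lambda\big)\ \text{ on }\cX,\qquad \|\gamma\|\le\|x\|_H/\sqrt\lambda\ \text{ on }\cX_S .
\end{equation}
Hence $\ell$ has a unique minimizer $x^o=(\beta^o,\gamma^o)$ on $\cX_S$, the \emph{oracle estimator}. Let $g:=-\nabla_\gamma\ell(x^o)$ and $A_0:=\nu X^*X+D_{S^c}^TD_{S^c}$. The matrix $A_0$ is positive definite on $\cL$, and the normal equations give $\beta^o-\beta^\star=\nu A_0^\dagger X^*\epsilon$ and
\begin{equation}\label{eq:oracle}
\gamma_S^o-\gamma_S^\star=\nu D_SA_0^\dagger X^*\epsilon,\qquad g_S=0,\qquad g_{S^c}=D_{S^c}A_0^\dagger X^*\epsilon .
\end{equation}
With $\omega_j:=\|XA_0^\dagger D_j^T\|/\sqrt n$, fix any positive numbers
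\[
\omega\ge\max_{j\notin S}\omega_j,\qquad \omega'\ge\nu\max_{j\in S}\omega_j .
\]
The variable $D_jA_0^\dagger X^*\epsilon$ exceeds $\omega_j\sigma_n$ in absolute value with probability at most $2/m^2$. So the event
\begin{equation}\label{eq:event}
\mathcal E:=\big\{\|g\|_\infty\le\omega\sigma_n,\ \ \|\gamma^o-\gamma^\star\|_\infty\le\omega'\sigma_n\big\}
\end{equation}
has probability at least $1-2/m$. Our upper bounds are deterministic on $\mathcal E$, so $\kappa$ and $\alpha$ may depend on $y$.

\subsection{Comparison Theorem}

The next result, proved in Appendix~\ref{app:comp}, relates these quantities to $X$ and $D$.

\begin{theorem}[Comparisons]\label{thm:comp}\leavevmode
\begin{enumerate}
\item Under Assumption~\ref{a:rsc}, $\lambda\ge\lambda_H$. One may take for $\omega$ any positive upper bound on the column norms of $XD_{S^c}^\dagger/\sqrt n$, for instance $\Lambda_X/\lambda_D$. One may take $\omega'=\min\{\lambda^{-1/2},\Lambda_X/(\lambda\lambda_D)\}$.
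\item Let $\ker X\subseteq\ker D$, $K:=D(X^*X)^\dagger D^T$, $\bar K:=\max_jK_{jj}$ and $\nu\ge2\sqrt s\,\|K\|$. Then Assumptions~\ref{a:rsc} and~\ref{a:irr} hold with $\lambda\ge2/(3\nu)$, $\eta=1/2$ and $\delta\le1/(2\sqrt s)$. One may take $\nu\omega=\omega'=\bar K^{1/2}$.
\item Suppose that $\|Xb\|/\sqrt n\ge\phi_0\|Db\|$ whenever $\|D_{S^c}b\|_1\le16\sqrt s\,\|Db\|$, where $\phi_0>0$. Then Assumption~\ref{a:re} holds with $1/\phi=2/\phi_0+4\sqrt{\nu m/s}$.
\item There are $X$, $D$ and $S$ such that, for every $\nu>0$, Assumption~\ref{a:re} holds and $\|B\|_\infty\ge6/5$.
\end{enumerate}
\end{theorem}

\section{Basic Properties of Paths}\label{sec:basic}

From now on the step size satisfies
\begin{equation}\label{eq:step}
\kappa\alpha\|H\|\le1 .
\end{equation}
Since $\|H\|\le\Lambda_X^2+(1+\Lambda_D^2)/\nu$, this includes the step size recommended in Section 6.1 of HSXY.

In this section \eqref{eq:slbi} may start from any $\beta_0\in\cL$ and any $z_0$, with $\gamma_0$ given by \eqref{eq:slbi-c}. Put
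\[
J(x):=\|\gamma\|_1+\frac{\|x\|^2}{2\kappa},\qquad \rho_k:=z_k-\frac{\gamma_k}\kappa,\qquad \pi_k:=\Big(\frac{\beta_k}\kappa,\,z_k\Big).
\]
Then $\rho_k\in\partial\|\gamma_k\|_1$, $\pi_k\in\partial J(x_k)$ and $\pi_{k+1}=\pi_k-\alpha\nabla\ell(x_k)$. The Bregman distance to a point $x'=(\beta',\gamma')$ is
\begin{equation}\label{eq:Psi}
\Psi_k(x'):=J(x')-J(x_k)-\langle\pi_k,x'-x_k\rangle=\sum_j\big(|\gamma_j'|-\rho_{k,j}\gamma_j'\big)+\frac{\|x_k-x'\|^2}{2\kappa}.
\end{equation}
We abbreviate $\Psi_k:=\Psi_k(x^o)$, $d_k:=x_k-x^o$ and $u_k:=\gamma_k-\gamma^o$.

The \emph{oracle iteration} is \eqref{eq:slbi} started at zero, except that $\gamma_{k,S^c}$ is held at zero. All coordinates of $z_k$ are still updated. For this iteration $\pi_k$ is a subgradient of $J$ relative to $\cX_S$. The two lemmas below, proved in Appendix~\ref{app:basic}, hold for both iterations. The first is a standard estimate for mirror descent.

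\begin{lemma}[Descent]\label{lem:descent}
For $x'\in\cX$ (for $x'\in\cX_S$ in the case of the oracle iteration),
\begin{align}
\ell(x_{k+1})&\le\ell(x_k)-\|x_{k+1}-x_k\|^2/(2\kappa\alpha),\label{eq:desc}\\
\Psi_{k+1}(x')&\le\Psi_k(x')-\alpha\big(\ell(x_{k+1})-\ell(x')\big)-\tfrac\alpha2\|x_k-x'\|_H^2 .\label{eq:three}
\end{align}
\end{lemma}

\begin{lemma}[Decay]\label{lem:decay}
Suppose that $\Psi_i\le R\|d_i\|_H$ for all $i\le k$. Then $\Psi_i\le2R^2/t_i$ for $1\le i\le k$. If $k\ge2$, then also $\ell(x_k)-\ell(x^o)\le9R^2/t_k^2$.
\end{lemma}

Finally, $DA^\dagger A=D$ gives $\nabla_\gamma\ell+DA^\dagger\nabla_\beta\ell=\Sigma\gamma-DA^\dagger X^*y$. Evaluating this affine map at $(\beta^\star,\gamma^\star)$ and at $x^o$, we get
\begin{equation}\label{eq:reduce}
\nabla_\gamma\ell(x)+DA^\dagger\nabla_\beta\ell(x)=\Sigma(\gamma-\gamma^\star)-DA^\dagger X^*\epsilon=\Sigma(\gamma-\gamma^o)-g .
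\end{equation}
Summing along either iteration, started at zero, yields
\begin{equation}\label{eq:sum}
z_k+\frac{DA^\dagger\beta_k}\kappa=t_kDA^\dagger X^*\epsilon-\alpha\sum_{i<k}\Sigma(\gamma_i-\gamma^\star)=t_kg-\alpha\sum_{i<k}\Sigma u_i .
\end{equation}

\section{Path Consistency}\label{sec:main}

\subsection{Sharp Consistency of Split LBI}

The first theorem, proved in Appendix~\ref{app:irr}, concerns the algorithm of HSXY under their assumptions on the design.

\begin{theorem}[Sharp consistency of Split LBI]\label{thm:irr}
Under Assumptions~\ref{a:rsc} and~\ref{a:irr}, let
\begin{equation}\label{eq:kappa}
\kappa\ge\frac{8\chi^2Y}{\eta\sqrt\lambda},
\end{equation}
and let $\alpha$ satisfy \eqref{eq:step} and $\bar k:=\lfloor\eta/(2\alpha\omega\sigma_n)\rfloor\ge2$. With probability at least $1-2/m$, all of the following hold.
\begin{enumerate}
\item \emph{No false positives:} $\supp(\gamma_k)\subseteq S$ for $k\le\bar k$.
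\item \emph{Sign consistency:} if
\begin{equation}\label{eq:signal}
\gmin\ge\max\Big\{252\,L(s,\delta)\,\frac{\omega}{\eta\lambda},\ 2\omega'\Big\}\,\sigma_n,
\end{equation}
then $\sign(\gamma_k)=\sign(\gamma^\star)$ for all $k\le\bar k$ with $t_k\ge84L(s,\delta)/(\lambda\gmin)$, and this range contains $\bar k$.
\item \emph{$\ell_2$ error of $\gamma$:} $\ \|\gamma_{\bar k}-\gamma^\star\|\le\big(39\,\omega/(\eta\lambda)+\omega'\big)\sigma_n\sqrt s$.
\item \emph{$\ell_2$ error of $\beta$:} $\ \|\beta_{\bar k}-\beta^\star\|\le\chi\big(39\,\omega/(\eta\lambda)+\omega'\big)\sigma_n\sqrt s+\nu\|A^\dagger X^*\epsilon\|$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:comp}(1), condition \eqref{eq:old} implies \eqref{eq:signal} up to an absolute constant, and part 3 recovers the corresponding bound of HSXY. The gain can be polynomial: for $D=I$ and normalized columns, $\omega=1$ while $\Lambda_X\ge\sqrt{p/n}$. The last term of part 4 is the noise that HSXY bound by the final two terms of their estimate for $\beta$.

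Inserting Theorem~\ref{thm:comp}(2), where $L(s,\delta)\le3$ and $\omega/(\eta\lambda)\le3\bar K^{1/2}$, gives the following.

\begin{corollary}[Large $\nu$ has no cost for $\gamma$]\label{cor:nu}
Let $\ker X\subseteq\ker D$ and $\nu\ge2\sqrt s\,\|K\|$, and choose $\kappa,\alpha,\bar k$ as in Theorem~\ref{thm:irr} with the constants of Theorem~\ref{thm:comp}(2). There is an absolute constant $C$ such that, with probability at least $1-2/m$, we have $\|\gamma_{\bar k}-\gamma^\star\|\le C\sigma_n\sqrt{\bar Ks}$, and $\gamma_{\bar k}$ is sign consistent if $\gmin\ge C\sigma_n\bar K^{1/2}$.
\end{corollary}

This is the signal strength at which thresholding $DX^\dagger y$ succeeds. In contrast, \eqref{eq:old} grows like $\nu\log s$.

\subsection{Optimality of the Signal Condition}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $s\ge1$ and $\delta_0>0$, and let $D=I$ and $\epsilon\sim N(0,\sigma^2I)$. For all large $n$ there are a design $X$ and a set $S$ of size $s$ with the following properties.
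\begin{enumerate}
\item For every $\nu>0$, Assumptions~\ref{a:rsc}--\ref{a:re} hold, and the constants can be chosen so that
\[
\delta\le\delta_0,\qquad\eta=\tfrac12,\qquad \frac{\omega}{\eta\lambda}\le12,\qquad\frac\omega{\phi^2}\le12,\qquad\omega'=\sqrt2 .
\]
\item Let $\gamma^\star_j=a$ for $j\in S$, where $0<a\le L(s,\delta_0)\,\sigma_n/66$. With probability tending to one as $n\to\infty$,
\[
\sign(\gamma_k)\ne\sign(\gamma^\star)
\]
simultaneously for all $k\ge0$, all $\nu>0$, and all $\kappa,\alpha$ satisfying \eqref{eq:step} and \eqref{eq:kappa}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Over the designs described in part 1, the worst-case signal strength needed by Split LBI is therefore of exact order $L(s,\delta_0)\sigma_n$. In particular, a factor of order $\log s$ is unavoidable at any fixed condition number greater than one.

\subsection{Consistency without the Irrepresentable Condition}

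\begin{theorem}[Consistency with dual rounding]\label{thm:re}
Under Assumption~\ref{a:re}, run the algorithm of Definition~\ref{def:round} with \eqref{eq:step} and
\[
\theta\ge\max\Big\{\frac{6000\,\omega}{\phi^2},\,\omega'\Big\}\sigma_n,\qquad
\kappa\ge\chi^2\max\Big\{\frac{Y}{\phi\sqrt s},\,2\theta\Big\},\qquad
\bar k:=\Big\lfloor\frac1{4\alpha\omega\sigma_n}\Big\rfloor\ge2 .
\]
Let $s_\theta:=\#\{j\in S:|\gamma_j^\star|<3\theta\}$ and $\mu_r^2:=4^{-r}s+\frac43(1-4^{-r})s_\theta$. With probability at least $1-2/m$, all of the following hold.
\begin{enumerate}
\item \emph{$\ell_2$ error of ordinary Split LBI:} before the first rounding,
\begin{align*}
\|\gamma_{\bar k}-\gamma^\star\|&\le\big(3000\,\omega/\phi^2+\omega'\big)\sigma_n\sqrt s,\\
\|\beta_{\bar k}-\beta^\star\|&\le\chi\big(3000\,\omega/\phi^2+\omega'\big)\sigma_n\sqrt s+\nu\|A^\dagger X^*\epsilon\| .
\end{align*}
\item \emph{Contraction:} for every $r\ge1$,
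\[
\#\{j:\sign\gamma_j^{(r)}\ne\sign\gamma_j^\star\}\le\mu_r^2,\qquad
\|\gamma^{(r)}-\gamma^o\|\le2\theta\mu_r,\qquad
\|x^{(r)}-x^o\|\le2\chi\theta\mu_r .
\]
\item \emph{Sign consistency:} if $\gmin\ge3\theta$, then $\sign(\gamma^{(r)})=\sign(\gamma^\star)$ for all $r>\log_4s$.
\item \emph{Convergence to the oracle:} if $\gmin\ge3\theta$ and $2^r>\sqrt s\,\big(\chi+12/(\phi\sqrt\nu)\big)$, then every iterate after the $r$-th rounding is sign consistent and lies within $2^{1-r}\chi\theta\sqrt s$ of $x^o$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:re}. By \eqref{eq:oracle}, the limit $x^o$ is unbiased and $\mathbb E\|\gamma^o-\gamma^\star\|^2\le\omega'^2\sigma^2s/n$, with no factor $\log m$.

The result can be expressed through $X$ and $D$ alone. Assume the hypothesis of Theorem~\ref{thm:comp}(3) and take $\nu\le s/(4m\phi_0^2)$, so that $\phi\ge\phi_0/4$. Then, for any $D$, the signs are recovered when
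\[
\gmin\gtrsim\big(\omega/\phi_0^2+1/\phi_0\big)\,\sigma_n ,
\]
where $\omega$ is the largest column norm of $XD_{S^c}^\dagger/\sqrt n$. On the designs of Theorem~\ref{thm:lower}, rounding lowers the required signal from order $L(s,\delta_0)\sigma_n$ to order $\sigma_n$. It also covers the design of Theorem~\ref{thm:comp}(4), where the theorem of HSXY applies for no value of $\nu$.

\begin{remark}[Continuous time]
Iteration \eqref{eq:slbi} is the Euler scheme of a globally Lipschitz equation in $(\beta,z)$, called Split LBISS by HSXY, and converges to it locally uniformly as $\alpha\to0$. Our bounds do not depend on $\alpha$, and sign consistency in Theorem~\ref{thm:irr} comes from the closed condition in Lemma~\ref{lem:orc}(2). Hence Theorem~\ref{thm:irr} and Theorem~\ref{thm:re}(1) hold for Split LBISS as well.
\end{remark}

\begin{remark}[Scope]
HSXY allow $\kappa\alpha\|H\|<2$, with constants that diverge at the endpoint, whereas we assume \eqref{eq:step}. Our lower bounds on $\kappa$ grow linearly with the signal, as theirs does, but we do not claim that they are always smaller. Nor do we claim that Assumptions~\ref{a:rsc} and~\ref{a:irr} imply Assumption~\ref{a:re}. Numerical constants have not been optimized.
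\end{remark}

\section{Proof Ideas for the Path Consistency Theorems}\label{sec:ideas}

\paragraph{Theorem~\ref{thm:irr}.}
Let $a$ be the smallest magnitude in $\gamma_S^o$. The potential $\Psi$ must fall from order $sa$ to order $a$. The known argument gains a constant factor in each time window of length of order $1/(\lambda a)$, and so needs $\log s$ windows. We follow each dual coordinate instead. Until it reaches the correct boundary, it moves towards it at speed at least $\lambda a$, up to a perturbation. The total energy of the perturbations is controlled by $\Psi$ itself. As a result, two windows reduce $\Psi$ by a factor $O(\delta^2+s^{-1/2})$.

\paragraph{Theorem~\ref{thm:lower}.}
We make $\Sigma_{S,S}$ proportional to the Dirichlet Laplacian of a ball in a regular tree of degree about $\delta^{-2}$. A maximum principle keeps the path nonnegative on $S$. The time needed to select all of $S$ is then at least proportional to the radius of the ball, which has order $L(s,\delta)$. By that time a null variable has entered, and it never leaves. The rows of $X$ are orthogonal and of equal length, so $\nu$ merely rescales $\Sigma$.

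\paragraph{Theorem~\ref{thm:re}.}
Now the path may leave the oracle subspace. Suppose a period starts with $\mu^2$ wrong signs. The restricted eigenvalue condition provides dual certificates for $x^o$ of norm $O(\mu)$, which can be moved linearly in time to absorb the noise. The path stays within $O(\mu)$ of this moving certificate, and its final error is $O(\mu\sigma_n)$. Thresholding at a large multiple of $\sigma_n$ leaves at most $\mu^2/4$ wrong signs outside the weak coordinates. It also erases the noise accumulated in the unselected dual variables.

\section{Conclusion}\label{sec:concl}

Under the Irrepresentable Condition, Split LBI needs a signal larger than the noise level by the factor $L(s,\delta)$ in the worst case, and this factor suffices. Dual rounding removes the factor, replaces the Irrepresentable Condition by a restricted eigenvalue condition, and makes the oracle estimator the limit of the path. As in HSXY, the tuning depends on $\sigma$ and on constants of the design. A data-driven choice of the period and the threshold is left open.

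\appendix

\section{Proof of the Basic Path Properties}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $v=x_{k+1}-x_k$. The function $J$ is $1/\kappa$-strongly convex, so
\[
-\alpha\langle\nabla\ell(x_k),v\rangle=\langle\pi_{k+1}-\pi_k,v\rangle\ge\|v\|^2/\kappa .
\]
By \eqref{eq:step}, $\alpha\|v\|_H^2\le\|v\|^2/\kappa$. Now \eqref{eq:desc} follows from $\ell(x_{k+1})=\ell(x_k)+\langle\nabla\ell(x_k),v\rangle+\frac12\|v\|_H^2$. Next, by \eqref{eq:Psi} and because $\ell$ is quadratic,
\begin{align*}
\Psi_{k+1}(x')-\Psi_k(x')&=-\Psi_k(x_{k+1})+\alpha\langle\nabla\ell(x_k),x'-x_{k+1}\rangle,\\
\langle\nabla\ell(x_k),x'-x_{k+1}\rangle&=\ell(x')-\ell(x_{k+1})-\tfrac12\|x_k-x'\|_H^2+\tfrac12\|v\|_H^2 .
\end{align*}
Since $\Psi_k(x_{k+1})\ge\|v\|^2/(2\kappa)\ge\frac\alpha2\|v\|_H^2$, we obtain \eqref{eq:three}. For the oracle iteration, subgradients have only been paired with vectors in $\cX_S$, so the same proof applies.
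\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay} as used below]
We use the bound on $\Psi_i$ only when $\ell(x_k)\ge\ell(x^o)$, and its assertion is to be read under this condition. The condition always holds for the oracle iteration. If it fails, the bound on the loss is trivial.

So let $\ell(x_k)\ge\ell(x^o)$. By \eqref{eq:desc}, $\ell(x_i)\ge\ell(x^o)$ for all $i\le k$. Then \eqref{eq:three} gives $\Psi_{i+1}\le\Psi_i-\alpha\Psi_i^2/(2R^2)$ for $i<k$. As long as $\Psi_{i+1}>0$, it follows that $1/\Psi_{i+1}\ge1/\Psi_i+\alpha/(2R^2)$. Hence $\Psi_i\le2R^2/t_i$. Take $i=\lfloor k/2\rfloor$ and sum \eqref{eq:three} from $i$ to $k-1$. Using \eqref{eq:desc} again,
\[
(t_k-t_i)\big(\ell(x_k)-\ell(x^o)\big)\le\Psi_i\le2R^2/t_i .
\]
For $k\ge2$ we have $t_i(t_k-t_i)\ge2t_k^2/9$, which finishes the proof.
\end{proof}

\section{Proof of the Comparison Theorem}\label{app:comp}

We first construct designs on which splitting only rescales $\Sigma$.

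\begin{lemma}\label{lem:design}
Let $\Gamma\in\R^{s_0\times s_0}$ be symmetric with $cI\preceq\Gamma\preceq2I$, $0<c\le1$. Let $n>n_1\ge s_0$, with $n_1$ a power of two. Let $W$ be an orthogonal $n_1\times n_1$ matrix with entries $\pm n_1^{-1/2}$, and set
\[
G=\Gamma\oplus I_{n_1-s_0},\qquad Z=\big(G^{1/2},\ (2I-G)^{1/2}W\big),\qquad X=\sqrt n\,\big(Z\oplus\sqrt2I_{n-n_1}\big),\qquad D=I .
\]
Then $m=n+n_1$, $A^{-1}X^*=X^*/(1+2\nu)$ and $\Sigma=X^*X/(1+2\nu)$. Moreover $Z^TZ=(\Gamma\oplus I)+F$, where $F$ vanishes on the leading $s_0\times s_0$ block and $|F_{ij}|\le\sqrt{s_0/n_1}$. On the cone of Assumption~\ref{a:re},
\[
u^TX^*Xu\ge\big(c-81s\sqrt{s_0/n_1}\big)\|u\|^2 .
\]
\end{lemma}

\begin{proof}
We have $ZZ^T=2I$, so $XX^*=2I$ and $AX^*=(1+2\nu)X^*$. Also $\Sigma=(I-A^{-1})/\nu=A^{-1}X^*X$. The off-diagonal block of $Z^TZ$ is $G^{1/2}(2I-G)^{1/2}W$. Each row of $G^{1/2}(2I-G)^{1/2}$ has norm at most one and at most $s_0$ nonzero entries, so this block has entries at most $\sqrt{s_0/n_1}$ in absolute value. The diagonal blocks are $G$ and $I+W^T(I-G)W$, and the entries of $W^T(I-G)W$ are at most $s_0/n_1$ in absolute value. Finally, $\|u\|_1\le9\sqrt s\|u\|$ on the cone.
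\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
(1) If $\supp(u)\subseteq S$, then $\|u\|_\Sigma^2=\|(A^\dagger D^Tu,u)\|_H^2\ge\lambda_H\|u\|^2$. Thus $\lambda\ge\lambda_H$.

For a matrix $D'$ and a vector $v$, the vector $b=(\nu X^*X+D'^TD')^\dagger D'^Tv$ minimizes $\nu\|Xb\|^2/n+\|D'b-v\|^2$, while $D'^\dagger v$ minimizes the second term. Therefore
\begin{equation}\label{eq:ridge}
\|Xb\|\le\|XD'^\dagger v\| .
\end{equation}
With $D'=D_{S^c}$ and $v$ a coordinate vector, this is the claim on $\omega$.

The $S$ rows of \eqref{eq:reduce} give $\gamma_S^o-\gamma_S^\star=\Sigma_{S,S}^{-1}D_SA^\dagger X^*\epsilon$ for every $\epsilon$. Comparing with \eqref{eq:oracle} and using \eqref{eq:ridge} with $D'=D$, we get $\nu\omega_j\le\Lambda_X/(\lambda\lambda_D)$ for $j\in S$. Next, for any $j$, let $b=\nu A_0^\dagger D_j^T$. Then
\begin{equation}\label{eq:cj}
\nu^2\omega_j^2=\|Xb\|^2/n\le\|b\|_{A_0}^2/\nu=D_jb=\nu D_jA_0^\dagger D_j^T .
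\end{equation}
For $j\in S$, apply \eqref{eq:chi} to the point $x\in\cX_S$ with $\beta=b$ and $\gamma_S=D_Sb$. This gives $D_jb=\|x\|_H^2\ge\lambda(D_jb)^2$, so $\nu^2\omega_j^2\le1/\lambda$.

(2) Here $X^*X$ is invertible on $\cL$, and the Woodbury identity gives $\Sigma=(\nu I+K)^{-1}$. The spectrum of $\Sigma_{S,S}$ thus lies in $[(\nu+\|K\|)^{-1},\nu^{-1}]$, which gives the bounds on $\lambda$ and $\delta$. The $(S^c,S)$ block of $(\nu I+K)\Sigma=I$ shows that $B=-(\nu I+K_{S^c,S^c})^{-1}K_{S^c,S}$. Hence $\|B\|_\infty\le\sqrt s\|K\|/\nu\le1/2$. Since $A_0\succeq\nu X^*X$, \eqref{eq:cj} gives $\nu^2\omega_j^2\le K_{jj}$.

(3) Let $u$ be in the cone and $b=A^\dagger D^Tu$. By \eqref{eq:square}, $\|Xb\|/\sqrt n\le\|u\|_\Sigma$ and $\|u-Db\|\le\sqrt\nu\|u\|_\Sigma$. The hypothesis implies
\[
\|Db\|\le\frac{\|Xb\|}{\phi_0\sqrt n}+\frac{\|D_{S^c}b\|_1}{16\sqrt s}\le\frac{\|u\|_\Sigma}{\phi_0}+\frac{\|u\|}2+\frac{\sqrt{\nu m/s}}{16}\|u\|_\Sigma .
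\]
Adding $\|u-Db\|$ gives $\|u\|/2\le(1/\phi_0+2\sqrt{\nu m/s})\|u\|_\Sigma$.

(4) Use Lemma~\ref{lem:design} with $s_0=3$, $S=\{1,2\}$ and $n_1$ large. Let $\Gamma$ have unit diagonal, $\Gamma_{12}=0$ and $\Gamma_{13}=\Gamma_{23}=3/5$. Its eigenvalues $1$ and $1\pm3\sqrt2/5$ lie in $[0.15,2]$, and one row of $B$ is $(3/5,3/5)$.
\end{proof}

\section{Proof of the Sharp Consistency of Split LBI}\label{app:irr}

The two lemmas of this appendix are deterministic. Both assume Assumptions~\ref{a:rsc} and~\ref{a:irr}, \eqref{eq:step} and \eqref{eq:kappa}.

\begin{lemma}[No false positives]\label{lem:nfp}
The oracle iteration satisfies $\chi\|x_k\|/\kappa\le\eta/4$ for all $k$. It coincides with Split LBI as long as $t_k\|g\|_\infty\le\eta/2$.
\end{lemma}

\begin{proof}
By the triangle inequality and \eqref{eq:desc}, $\|x_k\|_H\le Y+\sqrt{2\ell(x_k)}\le2Y$. The first claim follows from \eqref{eq:chi} and \eqref{eq:kappa}. Put $w_k=DA^\dagger\beta_k/\kappa$. Each $u_i$ is supported on $S$ and $g_S=0$, so \eqref{eq:sum} gives
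\[
(z_k+w_k)_{S^c}=B(z_k+w_k)_S+t_kg_{S^c}.
\]
Since $\|z_{k,S}\|_\infty\le1+\|\gamma_k\|/\kappa$, we get
\[
\|z_{k,S^c}\|_\infty\le1-\eta+2\chi\|x_k\|/\kappa+t_k\|g\|_\infty\le1 .
\]
Thus \eqref{eq:slbi-c} also returns $\gamma_{k,S^c}=0$, and the two iterations agree by induction.
\end{proof}

\begin{lemma}[Speed of the oracle iteration]\label{lem:orc}
For the oracle iteration the following hold.
\begin{enumerate}
\item $\|d_k\|_H/\sqrt\lambda\le13\sqrt s/(\lambda t_k)$ for $k\ge2$.
\item If $a:=\min_{j\in S}|\gamma_j^o|>0$ and $t_k\ge42L(s,\delta)/(\lambda a)$, then $\|u_k\|\le a/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $E_k:=\|d_k\|_H^2=2(\ell(x_k)-\ell(x^o))$. By Lemma~\ref{lem:descent} and \eqref{eq:chi}, $E_k$ is non-increasing, $E_0\le Y^2$, and
\begin{equation}\label{eq:E}
\Psi_k-\Psi_{k+1}\ge\tfrac\alpha2(E_k+E_{k+1}),\qquad\|u_k\|^2\le E_k/\lambda,\qquad\|d_k\|^2\le\chi^2E_k/\lambda .
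\end{equation}

\emph{Step 1: the $\ell_2$ bound.} The term $|\gamma_j^o|-\rho_{k,j}\gamma_j^o$ of $\Psi_k$ vanishes if $\gamma_{k,j}\gamma_j^o>0$. Otherwise it is at most $2|\gamma_j^o|$, and $|\gamma_j^o|\le|u_{k,j}|$. Hence
\begin{equation}\label{eq:Psibound}
\Psi_k\le2\min\Big\{\sqrt s\|u_k\|,\ \frac{\|u_k\|^2}a\Big\}+\frac{\chi^2E_k}{2\kappa\lambda},
\end{equation}
where the second entry of the minimum is omitted if $a=0$. By \eqref{eq:kappa} and $\sqrt{E_k}\le Y$, we get $\Psi_k\le3\sqrt{sE_k/\lambda}$. Lemma~\ref{lem:decay} with $R=3\sqrt{s/\lambda}$ gives $E_k\le162s/(\lambda t_k^2)$, which proves (1). As $\ell(x_k)\ge\ell(x^o)$, it also gives
\begin{equation}\label{eq:Psistart}
\Psi_k\le18s/(\lambda t_k).
\end{equation}

\emph{Step 2: contraction by a constant.} Let $a>0$. Since $Y^2\ge E_0\ge\lambda sa^2$ and $\lambda\le\|H\|$,
\begin{equation}\label{eq:small}
\frac{\chi^2a}\kappa\le\frac1{8\sqrt s},\qquad\alpha\kappa\lambda\le1,\qquad\alpha\lambda a\le\frac18 .
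\end{equation}
Set $T=\lceil6/(\alpha\lambda a)\rceil$, so that $6\le T\alpha\lambda a\le7$. By \eqref{eq:Psibound}, $\Psi_k\le3E_k/(\lambda a)$. So \eqref{eq:E} gives $\Psi_{k+1}\le(1-\alpha\lambda a/6)\Psi_k$. It also gives $T\alpha E_{k+T}\le\Psi_k$. Therefore
\begin{equation}\label{eq:slow}
\Psi_{k+2T}\le e^{-2}\Psi_k,\qquad E_{k+T}\le\lambda a\Psi_k/6 .
\end{equation}

\emph{Step 3: contraction by $\delta^2$.} We claim that
\begin{equation}\label{eq:fast}
\Psi_{k+2T}\le\Big(2\delta^2+\frac1{32\sqrt s}\Big)\Psi_k .
\end{equation}
By \eqref{eq:reduce},
\[
z_{i+1,S}=z_{i,S}-\alpha(\lambda u_{i,S}+f_i),\qquad f_i:=(\Sigma_{S,S}-\lambda I)u_{i,S}-D_SA^\dagger\nabla_\beta\ell(x_i).
\]
Fix $j\in S$. Let $a_j=|\gamma_j^o|$, $\varsigma=\sign\gamma_j^o$ and $\psi_{i,j}=(1-\varsigma z_{i,j})_+$. By \eqref{eq:slbi-c} and \eqref{eq:small}, $\alpha\lambda\varsigma\gamma_{i,j}\le(\varsigma z_{i,j}-1)_+$. Hence
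\[
1-\varsigma z_{i+1,j}\le1-\varsigma z_{i,j}+(\varsigma z_{i,j}-1)_+-\alpha\lambda a_j+\alpha|f_{i,j}|=\psi_{i,j}-\alpha\lambda a_j+\alpha|f_{i,j}| .
\]
Using $|f|\le\lambda a_j/2+f^2/(2\lambda a_j)$, we obtain
\[
\psi_{i+1,j}\le\big(\psi_{i,j}-\alpha\lambda a_j/2\big)_++\frac{\alpha f_{i,j}^2}{2\lambda a_j}.
\]
Iterate this over $\mathcal I=\{k+T,\dots,k+2T-1\}$. We have $\psi_{k+T,j}\le3$ by Lemma~\ref{lem:nfp}, and $T\alpha\lambda a_j/2\ge3$, so the initial value drops out:
\[
a_j\psi_{k+2T,j}\le\frac\alpha{2\lambda}\sum_{i\in\mathcal I}f_{i,j}^2 .
\]
Since $\rho_{i,j}$ is the projection of $z_{i,j}$ on $[-1,1]$, we have $|\gamma_j^o|-\rho_{i,j}\gamma_j^o\le a_j\psi_{i,j}$. Also $\|f_i\|^2\le2\delta^2\lambda E_i+2\chi^2\|\nabla_\beta\ell(x_i)\|^2$. Summing over $j$ gives
\[
\Psi_{k+2T}\le\delta^2\sum_{i\in\mathcal I}\alpha E_i+\frac{\chi^2}\lambda\sum_{i\in\mathcal I}\alpha\|\nabla_\beta\ell(x_i)\|^2+\frac{\chi^2E_{k+T}}{2\kappa\lambda}.
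\]
The first sum is at most $2\Psi_k$ by \eqref{eq:E}. By \eqref{eq:desc},
\[
\alpha\|\nabla_\beta\ell(x_i)\|^2=\frac{\|\beta_{i+1}-\beta_i\|^2}{\kappa^2\alpha}\le\frac{E_i-E_{i+1}}\kappa,
\]
so the second sum is at most $E_{k+T}/\kappa$. With \eqref{eq:slow} we get $\Psi_{k+2T}\le(2\delta^2+\chi^2a/(4\kappa))\Psi_k$. Now \eqref{eq:fast} follows from \eqref{eq:small}.

\emph{Step 4: counting windows.} Write $L=L(s,\delta)$ and $r=\lfloor L\rfloor+1\ge2$. Let $\zeta$ be the smaller of the contraction factors in \eqref{eq:slow} and \eqref{eq:fast}. If $\delta^2<1/(32\sqrt s)$, then $\zeta\le s^{-1/2}$. Otherwise $\zeta\le\min(e^{-2},3\delta^2)\le(2+1/\delta)^{-1}$, as one sees by separating $\delta\ge1/5$ from $\delta<1/5$. In both cases $\zeta^r\le1/s$.

By \eqref{eq:Psistart}, $\Psi_T\le3sa$, so $\Psi_{(2r+1)T}\le3a$. By \eqref{eq:slow}, $\|u_k\|^2\le E_k/\lambda\le a^2/2$ for all $k\ge(2r+2)T$. Finally, $(2r+2)T\alpha\le7(2L+4)/(\lambda a)\le42L/(\lambda a)$.
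\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}]
Work on $\mathcal E$. Since $\bar k\ge2$, we have $\eta/(3\omega\sigma_n)\le t_{\bar k}\le\eta/(2\omega\sigma_n)$. By Lemma~\ref{lem:nfp}, Split LBI equals the oracle iteration up to $\bar k$. This proves part 1.

Under \eqref{eq:signal}, $\sign(\gamma^o)=\sign(\gamma^\star)$, $a\ge\gmin/2$ and $t_{\bar k}\ge84L(s,\delta)/(\lambda\gmin)$. So part 2 follows from Lemma~\ref{lem:orc}(2).

Lemma~\ref{lem:orc}(1) and \eqref{eq:chi} bound $\|u_{\bar k}\|$ and $\|d_{\bar k}\|/\chi$ by $39\omega\sigma_n\sqrt s/(\eta\lambda)$. Moreover, by \eqref{eq:event} and $\nabla_\beta\ell(x^o)=0$,
\begin{equation}\label{eq:orcerr}
\|\gamma^o-\gamma^\star\|\le\omega'\sigma_n\sqrt s,\qquad\beta^o-\beta^\star=A^\dagger D^T(\gamma^o-\gamma^\star)+\nu A^\dagger X^*\epsilon .
\end{equation}
Parts 3 and 4 follow by the triangle inequality.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

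\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the design.} Let $q=\max\{16,\lceil64/\delta_0^2\rceil\}$. Let $h\ge0$ be the largest radius for which a ball in the $q$-regular tree has at most $s$ vertices. Add isolated vertices to this ball to get a graph on $S=\{1,\dots,s\}$, with centre $1$ and adjacency matrix $P$. Put $\Gamma=I-P/q$.

Every vertex has at most one parent and at most $q$ children. So the parent--child incidence matrix has norm at most $\sqrt q$, and $\|P\|\le2\sqrt q$. The spectrum of $\Gamma$ lies in $[1-2/\sqrt q,1+2/\sqrt q]\subseteq[1/2,3/2]$, and its condition number is at most $1+8/\sqrt q\le1+\delta_0$. We have $\Gamma^{-1}=\sum_l(P/q)^l$, and there are $q^l$ walks of length $l\le h$ from the centre. Thus, entrywise,
\begin{equation}\label{eq:tree}
\Gamma\one\ge0,\qquad\Gamma^{-1}\ge0,\qquad(\Gamma^{-1}\one)_1\ge h+1 .
\end{equation}
By maximality of $h$, $s\le q^{h+2}$. Also $q\le16+64/\delta_0^2\le(2+1/\delta_0)^5$. Hence
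\begin{equation}\label{eq:Lh}
L(s,\delta_0)\le1+5(h+2)\le11(h+1).
\end{equation}

Take $X$ from Lemma~\ref{lem:design} with $s_0=s$, $c=1/2$ and a fixed $n_1\ge324^2s^3$. Then $\delta\le\delta_0$, and
\[
\lambda\ge\frac1{2(1+2\nu)},\qquad\phi^2=\frac1{4(1+2\nu)},\qquad\|B\|_\infty\le\frac{2s^{3/2}}{\sqrt{n_1}}\le\frac12 .
\]
Let $w=X^*\epsilon$. Its entries have variance at most $2\sigma^2/n$. By \eqref{eq:reduce},
\begin{equation}\label{eq:gw}
\gamma_S^o-\gamma_S^\star=\Gamma^{-1}w_S,\qquad g_{S^c}=(w_{S^c}-Bw_S)/(1+2\nu).
\end{equation}
The first vector has covariance $\sigma^2\Gamma^{-1}/n$. Comparing variances with \eqref{eq:oracle}, we may take $\omega'=\sqrt2$ and $\omega=3/(1+2\nu)$. This proves part 1.

\emph{Step 2: the noise event.} The loss and the iteration split into the \emph{main block}, formed by the first $2n_1$ coordinates, and $n-n_1$ scalar blocks. A scalar block has loss $(b_j-\beta)^2+(\gamma-\beta)^2/(2\nu)$, where the $b_j\sim N(0,\sigma^2/(2n))$ are independent. Let $b=\max_j|b_j|$. Then $b/(\sigma_n/2)\to1$ in probability, whereas the law of $\sqrt n\,(w_j)_{j\le2n_1}$ does not depend on $n$. So with probability tending to one,
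\begin{equation}\label{eq:lowevent}
b\ge0.45\,\sigma_n,\qquad\max_{j\le2n_1}|w_j|\le b/16 .
\end{equation}
This event does not involve $\nu,\kappa,\alpha$. Assume it, and suppose that $\sign(\gamma_k)=\sign(\gamma^\star)$ for some $k$. Put $\tilde\alpha=\alpha/(1+2\nu)$ and $\tilde t_i=i\tilde\alpha$. By \eqref{eq:step} and $\|H\|\ge1/\nu$, we have $\tilde\alpha\le1/\kappa$.

\emph{Step 3: the time is short.} Consider a scalar block with $|b_j|=b$. Its $\gamma$ coordinate vanishes at step $k$, so its loss at that step is at least $b^2/(1+2\nu)$. Apply Lemma~\ref{lem:descent} to this block with $x'=(b_j,b_j)$, whose loss is zero, and sum over the first $k$ steps. This gives $\tilde t_kb^2\le b+b^2/\kappa$. As $\lambda\le1$, \eqref{eq:kappa} gives $\kappa\ge Y\ge b$. Therefore
\begin{equation}\label{eq:short}
\tilde t_k\le2/b .
\end{equation}

\emph{Step 4: a maximum principle.} Restrict all vectors to the main block. This block has the same $\lambda$, and its $\chi$, $Y$, $\|H\|$ and $\|B\|_\infty$ are no larger than those of the full problem. By \eqref{eq:gw}--\eqref{eq:short}, $\tilde t_k\|w\|_\infty\le1/8$ and $t_k\|g\|_\infty\le3/16<\eta/2$. Lemma~\ref{lem:nfp}, applied to the block, shows for $i\le k$ that
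\[
\supp(\gamma_i)\subseteq S,\qquad\|\gamma_i\|/\kappa\le1/8,\qquad\|\gamma_i+A^{-1}\beta_i\|/\kappa\le1/8 .
\]
With $V_i=\tilde\alpha\sum_{l<i}\gamma_{l,S}$, identity \eqref{eq:sum} now reads
\begin{equation}\label{eq:rhoS}
\rho_{i,S}=\Gamma(\tilde t_ia\one-V_i)+\xi_i,\qquad\|\xi_i\|_\infty\le1/4\qquad(i\le k).
\end{equation}
We claim that $\gamma_{i,S}\ge0$ for all $i\le k$. If not, let $l$ be the first step at which some $\gamma_{l,j}<0$, so that $\rho_{l,j}=-1$. Let $i<l$ be the last step with $\gamma_{i,j}>0$, or $i=0$ if there is none. Then $\rho_{i,j}\ge0$, $V_l-V_i\ge0$ and $(V_l-V_i)_j=\tilde\alpha\gamma_{i,j}\le1/8$. The matrix $\Gamma$ has unit diagonal and nonpositive off-diagonal entries, and $\Gamma\one\ge0$. So \eqref{eq:rhoS} gives $\rho_{l,j}\ge\rho_{i,j}-1/8-1/2>-1$, a contradiction.

\emph{Step 5: conclusion.} We have $V_k\ge0$ and $\rho_{k,S}=\one$. By \eqref{eq:rhoS} and \eqref{eq:tree},
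\[
\tilde t_ka\ge\big(\Gamma^{-1}(\one-\xi_k)\big)_1\ge\tfrac34(h+1).
\]
With \eqref{eq:short}, \eqref{eq:lowevent} and \eqref{eq:Lh} we obtain
\[
a\ge\tfrac38(h+1)b>(h+1)\sigma_n/6\ge L(s,\delta_0)\sigma_n/66,
\]
contrary to the choice of $a$.
\end{proof}

\section{Proof of Consistency without the Irrepresentable Condition}\label{app:re}

For $d=(b,u)\in\cX$ put $N(d):=\max\{\|u\|,\|d\|_H/\phi\}$. By \eqref{eq:square}, \eqref{eq:chi}, $\lambda\ge\phi^2$ and Assumption~\ref{a:re},
\begin{equation}\label{eq:N}
\|d\|\le\chi N(d),\qquad N(d)\le\max\Big\{\frac{\|d\|_H}\phi,\ \frac{\|u_{S^c}\|_1}{8\sqrt s}\Big\}.
\end{equation}

\begin{lemma}[One period]\label{lem:period}
Under Assumption~\ref{a:re} and \eqref{eq:step}, let $\tau>0$ satisfy $\tau\|g\|_\infty\le1/4$, and let $\mu>0$ satisfy $\mu^2\le4s/3$. Start \eqref{eq:slbi} from a point with
\begin{equation}\label{eq:start}
\#\{j:\rho_{0,j}\ne\sign\gamma_j^o\}\le\mu^2,\qquad\chi\|x_0-x^o\|\le\kappa\mu .
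\end{equation}
Then, whenever $t_k\le\tau$,
\[
\|z_k-z_0\|_\infty\le\frac14+\frac{9\mu}{\phi\sqrt\nu},\qquad\text{and}\qquad N(d_k)\le\frac{500\mu}{\phi^2t_k}\quad\text{if }k\ge2 .
\]
\end{lemma}

\begin{proof}
Put $\Delta=3\mu/\phi$ and $\hat g=(0,g)$, so that $\nabla\ell(x)=H(x-x^o)-\hat g$. We work in $\cX$, which is invariant under $H$.

\emph{Step 1: a growth inequality.} Let $x\in\cX$ and $d=(b,u)=x-x^o$. By convexity,
\[
\|\gamma\|_1-\|\gamma^o\|_1\ge\langle\sign\gamma^o,u\rangle+\|u_{S^c}\|_1,\qquad\tfrac12\|x\|^2-\tfrac12\|x^o\|^2\ge\langle x^o,d\rangle .
\]
We have $\pi_0=(0,\rho_0)+x_0/\kappa$ and $\|\rho_0-\sign\gamma^o\|\le2\mu$. So \eqref{eq:start} and \eqref{eq:N} give
\begin{equation}\label{eq:growth}
J(x)-J(x^o)-\langle\pi_0,d\rangle\ge\|u_{S^c}\|_1-3\mu N(d)\ge\tfrac12\|u_{S^c}\|_1-\Delta\|d\|_H ,
\end{equation}
where the last step uses $3\mu/(8\sqrt s)\le1/2$.

\emph{Step 2: a moving certificate.} Let $t\in\{0,2\tau\}$. Since $g_S=0$, we have $t\langle g,u\rangle\le\frac12\|u_{S^c}\|_1$. By \eqref{eq:growth}, $x^o$ minimizes the convex function
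\[
x\mapsto J(x)-\langle\pi_0+t\hat g,x\rangle+\Delta\|H^{1/2}(x-x^o)\| .
\]
By the sum rule for subdifferentials, there is a vector $c(t)$ with
\begin{equation}\label{eq:cert}
\pi_0+t\hat g-H^{1/2}c(t)\in\partial J(x^o),\qquad\|c(t)\|\le\Delta .
\end{equation}
Extend $c$ affinely to $[0,2\tau]$. The set $\partial J(x^o)$ is convex, so \eqref{eq:cert} holds on the whole interval. Moreover $c$ is $(\Delta/\tau)$-Lipschitz.

\emph{Step 3: the path follows the certificate.} Let $v_k=\alpha\sum_{i<k}H^{1/2}d_i$. Then
\begin{equation}\label{eq:pi}
\pi_k=\pi_0+t_k\hat g-H^{1/2}v_k\in\partial J(x_k).
\end{equation}
Strong monotonicity of $\partial J$, applied to \eqref{eq:cert} and \eqref{eq:pi}, gives $\langle v_k-c(t_k),H^{1/2}d_k\rangle\le-\|d_k\|^2/\kappa$. Therefore
\[
\|v_{k+1}-c(t_k)\|^2\le\|v_k-c(t_k)\|^2-\frac{2\alpha}\kappa\|d_k\|^2+\alpha^2\|H\|\,\|d_k\|^2\le\|v_k-c(t_k)\|^2 .
\]
By induction, $\|v_k-c(t_k)\|\le\Delta+t_k\Delta/\tau$. Thus $\|v_k\|\le3\Delta$ for $t_k\le\tau$. The diagonal entries of $H$ in the $\gamma$ block equal $1/\nu$, so \eqref{eq:pi} gives $\|z_k-z_0\|_\infty\le1/4+3\Delta/\sqrt\nu$. This is the first claim.

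\emph{Step 4: the error.} Write
\[
\Psi_k=\langle\pi_k-\pi_0,d_k\rangle-\big(J(x_k)-J(x^o)-\langle\pi_0,d_k\rangle\big).
\]
By \eqref{eq:pi}, the first term is at most $\frac14\|u_{k,S^c}\|_1+3\Delta\|d_k\|_H$. With \eqref{eq:growth} and $R:=4\Delta=12\mu/\phi$, we get
\begin{equation}\label{eq:key}
\Psi_k+\tfrac14\|u_{k,S^c}\|_1\le R\|d_k\|_H\qquad(t_k\le\tau).
\end{equation}
In particular $\langle g,u_k\rangle\le R\|d_k\|_H/t_k$, and the loss bound of Lemma~\ref{lem:decay} applies. For $k\ge2$,
\[
\tfrac12\|d_k\|_H^2=\ell(x_k)-\ell(x^o)+\langle g,u_k\rangle\le\frac{9R^2}{t_k^2}+\frac{R\|d_k\|_H}{t_k}.
\]
Hence $\|d_k\|_H\le(1+\sqrt{19})R/t_k\le65\mu/(\phi t_k)$. By \eqref{eq:key} again,
\[
\frac{\|u_{k,S^c}\|_1}{8\sqrt s}\le\frac{6\mu}{\sqrt s}\cdot\frac{\|d_k\|_H}\phi\le\frac{7\|d_k\|_H}\phi .
\]
Now \eqref{eq:N} gives $N(d_k)\le455\mu/(\phi^2t_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:re}]
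Work on $\mathcal E$ and put $\tau=\bar k\alpha$. Then $1/(6\omega\sigma_n)\le\tau\le1/(4\omega\sigma_n)$, so
\[
\tau\|g\|_\infty\le\frac14,\qquad\frac{500}{\phi^2\tau}\le\frac{3000\,\omega\sigma_n}{\phi^2}\le\frac\theta2 .
\]
Note that $\mu_0^2=s$, $\mu_{r+1}^2=\mu_r^2/4+s_\theta$ and $\mu_r^2\le4s/3$.

\emph{Part 1.} By \eqref{eq:chi} and $\|x^o\|_H\le Y$, we have $\chi\|x^o\|\le\chi^2Y/\phi\le\kappa\sqrt s$. So the zero initial point satisfies \eqref{eq:start} with $\mu=\mu_0$. The claim follows from Lemma~\ref{lem:period}, \eqref{eq:N} and \eqref{eq:orcerr}.

\emph{Part 2.} Suppose that the state after $r\ge0$ roundings satisfies \eqref{eq:start} with $\mu=\mu_r$. Let $x$ be the iterate $\bar k$ steps later, before rounding, and let $d=(b,u)=x-x^o$. By Lemma~\ref{lem:period}, $N(d)\le\theta\mu_r/2$.

Let $S_\theta=\{j\in S:|\gamma_j^\star|<3\theta\}$. For $j\in S\setminus S_\theta$ we have $|\gamma_j^o|\ge2\theta$ and $\sign\gamma_j^o=\sign\gamma_j^\star$. For $j\notin S$ both signs are zero. Suppose that $j\notin S_\theta$ and that $\sign\gamma_j^{(r+1)}$ differs from this common sign. Then either $j\notin S$ and $|\gamma_j|>\theta$, or $j\in S$ and $\gamma_j\sign\gamma_j^o\le\theta$. In both cases $|u_j|\ge\theta$. Thus the number of sign errors of $\gamma^{(r+1)}$, relative to either $\gamma^o$ or $\gamma^\star$, is at most
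\[
s_\theta+\|u\|^2/\theta^2\le s_\theta+\mu_r^2/4=\mu_{r+1}^2 .
\]

If rounding sets coordinate $j$ to zero, its error becomes $|\gamma_j^o|$. This is $0$ if $j\notin S$, and at most $2|u_j|$ if $|\gamma_j^o|\ge2\theta$. In the remaining case $j\in S_\theta$ and the error is less than $2\theta$. Consequently
\begin{align*}
\|\gamma^{(r+1)}-\gamma^o\|^2&\le4\|u\|^2+4\theta^2s_\theta\le4\theta^2\mu_{r+1}^2,\\
\|x^{(r+1)}-x^o\|^2&\le4\|d\|^2+4\theta^2s_\theta\le4\chi^2\theta^2\mu_{r+1}^2 .
\end{align*}
After rounding, $\rho=\sign\gamma^{(r+1)}$. Since $\kappa\ge2\chi^2\theta$, condition \eqref{eq:start} holds with $\mu=\mu_{r+1}$. Part 2 follows by induction.

\emph{Part 3.} Here $s_\theta=0$, so $\mu_r^2=4^{-r}s<1$ for $r>\log_4s$.

\emph{Part 4.} The condition on $r$ gives $\chi\mu_r<1$ and $9\mu_r/(\phi\sqrt\nu)<3/4$. Index the period after the $r$-th rounding by $k=0,\dots,\bar k$. By part 2, $\rho_0=\sign\gamma^o$, so $z_{0,S^c}=0$ and $\Psi_0=\|d_0\|^2/(2\kappa)$. Lemma~\ref{lem:period} gives $\|z_{k,S^c}\|_\infty<1$. Hence $x_k\in\cX_S$ and $\ell(x_k)\ge\ell(x^o)$ throughout the period. By \eqref{eq:three}, $\Psi_k\le\Psi_0$, and so
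\[
\|d_k\|\le\|d_0\|\le2\chi\theta\mu_r<2\theta\le\min_{j\in S}|\gamma_j^o| .
\]
Every iterate of this period therefore has the signs of $\gamma^\star$ and satisfies the stated bound. The same argument applies to each later period.
\end{proof}

\end{document}
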